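\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\def\R{\mathbb{R}}
\def\cR{\mathcal{R}}
\def\cP{\mathcal{P}}
\def\eps{\varepsilon}

\title[Real--Order Herglotz Problem on Riemannian Manifolds]{The Herglotz Problem of Real Order on Spheres and Other Riemannian Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The Euler--Lagrange equation of the second--order Herglotz problem on $S^n$ is extended to every real order $\alpha>0$, with constant delays, on any Riemannian manifold. Caputo derivatives are defined by parallel transport, and smoothness of the minimizer is replaced by finite $q$--variation, $q<2$, and integrability conditions. The order $1/2$ is critical. For $\alpha>1/2$, convex coercive Lagrangians that are Lipschitz in the action have minimizers on compact or homogeneous manifolds. For $\alpha\le1/2$ this statement fails on every complete nonflat manifold. For $\alpha<1/2$ on $S^n$, $n\ge2$, the infimum is found by minimizing the Lagrangian pointwise, whatever the endpoints, provided that the Lagrangian has one derivative and no delay, is Lipschitz in the action and is bounded below at zero action.
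\end{abstract}

\maketitle

\section{Introduction}

Friction and other dissipative effects admit a variational description once the action is treated as a state variable. This idea is due to Herglotz \cite{Her}, who replaced the action integral by the final value of a function $z$ solving $\dot z=L(t,x,\dot x,z)$. If $L$ does not involve $z$, the classical problem reappears.

In Euclidean spaces, necessary conditions are available for Lagrangians with higher derivatives \cite{SMT1}, with delays \cite{SMT2} and with fractional derivatives of several kinds \cite{AM,GTT,TAT}. Higher--order fractional problems with delays, without dependence on $z$, are studied in \cite{JAB}. Existence and regularity of minimizers of the first--order Herglotz problem are proved in \cite{CCJWY,CCWY}.

On the sphere $S^n$, the first--order problem is treated in \cite{AMM}. Our starting point is the theorem of Machado, Abrunheiro and Martins \cite[Theorem 3.1]{MAM}, which gives the Euler--Lagrange equation for $C^4$ minimizers on $S^n$ when $L$ also depends on the covariant acceleration. Later, de Le\'on {\it et al.} \cite[Theorem 1]{dL} obtained the equations of every integer order for smooth curves in any manifold, and Gon\c{c}alves, Torres and Frederico \cite{GTF} wrote them in terms of differential invariants. Both works deal with local Lagrangians of integer order. The closest nonlocal result we know is that of Huang \cite[Section 6]{Hu}. There the Lagrangian depends on the velocity of a $C^2$ curve transported to its initial point, and an integral of the curvature enters the equation.

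The conclusions of \cite{MAM} propose two further steps: other Riemannian manifolds, such as Lie groups and symmetric spaces, and fractional problems with delays. We take both at once. Fractional and delayed derivatives compare vectors at different points of a curve, and we make this comparison by parallel transport along the curve. Theorem \ref{T:EL} gives the Euler--Lagrange equation for any real order $\alpha>0$, finitely many constant delays and any Riemannian manifold. The minimizer is assumed to have finite $q$--variation for some $q<2$, to have its derivative of order $\alpha$ in a suitable $L^p$, and to satisfy an integrability condition that is automatic when this derivative is bounded. The theorem of \cite{MAM} is a special case.

We then ask whether there are minimizers to which the equation applies. Here curvature creates a threshold. For $\alpha>1/2$, minimizers exist for convex coercive Lagrangians that are Lipschitz in $z$, on compact or homogeneous manifolds, and on all complete manifolds if $\alpha\ge1$ (Theorem \ref{T:ex}). For $\alpha<1/2$ on $S^n$, $n\ge2$, the problem degenerates. If $L=L(t,x,D^\alpha x/dt^\alpha,z)$ is Lipschitz in $z$ and bounded below at $z=0$, then a minimizer must minimize $L$ over the whole tangent bundle at almost every time (Theorem \ref{T:col}). Neither statement extends to $\alpha=1/2$, and the first fails for every $\alpha\le1/2$ on every complete nonflat manifold (Theorem \ref{T:sharp}).

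Several tools come from other subjects. Cartan's development and the formula for its variation are standard in stochastic analysis on manifolds \cite{Dr}. Equations driven by fractional integrals of $L^2$ functions define the control distance of fractional Brownian motion \cite{BO,GOT}, and the relevant variation embedding is due to Friz and Victoir \cite{FV1}. The generation of Lie brackets by fast oscillations goes back to \cite{KJ,Su}. A different degeneracy caused by oscillating controls, in the presence of a given rough signal, is discussed in \cite{AC}.

Section \ref{S:pre} collects the geometric and analytic background. The variational problem and its Euler--Lagrange equation occupy Section \ref{S:var}. In Section \ref{S:oc} the problem is read as a control system on the frame bundle, which leads to the results on the critical order. Section \ref{S:exa} treats fractional versions of Riemannian polynomials and of the damped pendulum.

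\section{Preliminaries on the Geometry of the Frame Bundle}\label{S:pre}

Let $M$ be a smooth connected Riemannian manifold of dimension $n$, without boundary. For vectors $a,b$ of a Euclidean space, let $a\wedge b$ be the skew map $c\mapsto\langle b,c\rangle a-\langle a,c\rangle b$. On skew maps we use the product $\langle A,B\rangle=\frac12\operatorname{tr}(A^\top B)$, so that
\begin{equation}\label{wedge}
\langle A,a\wedge b\rangle=\langle Ab,a\rangle=-\langle Aa,b\rangle .
\end{equation}
The curvature tensor is $R(X,Y)=[\nabla_X,\nabla_Y]-\nabla_{[X,Y]}$. The curvature operator, given by $\cR(X\wedge Y)=R(X,Y)$, is self-adjoint. On $S^n$ it is the identity.

Let $\pi:OM\to M$ be the bundle of orthonormal frames, that is, of linear isometries $e:\R^n\to T_xM$. We write $R_e$ and $\cR_e$ for $R$ and $\cR$ read in the frame $e$. For $a\in\R^n$, let $H(a)$ be the horizontal field with $\pi_*H(a)_e=ea$, and let $H_1,\dots,H_n$ correspond to the standard basis. For $A\in\mathfrak{so}(n)$, let $A^*$ be the vertical field generating $e\mapsto e\exp(sA)$. Then \cite[Chapter III]{KN}
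\begin{equation}\label{br}
[A^*,H(a)]=H(Aa),\qquad [H(a),H(b)]_e=-\bigl(R_e(a,b)\bigr)^*_e .
\end{equation}
We give $OM$ the metric $|H(a)+A^*|^2=|a|^2+|A|^2$.

The $q$--variation of a continuous path $w$ is the supremum of $(\sum_i|w(t_{i+1})-w(t_i)|^q)^{1/q}$ over all partitions of its domain. We use the following facts of Young's theory for paths of finite $q$--variation, $1\le q<2$ (see \cite{FV2}).
\begin{itemize}
\item[(Y1)] Riemann--Stieltjes integrals of such paths against each other exist, are continuous in $q$--variation and obey the product and chain rules.
\item[(Y2)] An equation $dy=\sum_iV_i(y)\,dw^i$ with smooth $V_i$ has a unique maximal solution, which continues while it stays in a compact set. If it exists on $[0,T]$, the same holds for nearby initial points and nearby $w$, and the solution depends continuously on them in $q$--variation. Linear equations, homogeneous or not, have global solutions.
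\item[(Y3)] A uniformly convergent sequence that is bounded in $q$--variation converges in $q'$--variation for $q'>q$. This applies in particular to mollifications. The $q$--variation of a fixed path is uniformly small on short intervals.
\end{itemize}

Fix $x_0\in M$ and a frame $e_0$ at $x_0$. The \emph{development} of such a path $w:[0,T]\to\R^n$, with $w(0)=0$, is the solution of
\begin{equation}\label{dev}
de=H(dw),\qquad e(0)=e_0,
\end{equation}
together with the curve $x=\pi\circ e$. In a chart, (\ref{dev}) consists of $dx=e\,dw$ and the linear equation of parallel transport along $x$. Hence every curve $x$ of finite $q$--variation starting at $x_0$ comes from exactly one $w$, its \emph{anti-development}. Parallel transport from $x(s)$ to $x(t)$ is $\Pi_{s,t}=e(t)e(s)^{-1}$. We identify fields along $x$ with their components in the frame $e$. Then $D/dt$ becomes $d/dt$ and $dx$ becomes $dw$.

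For smooth paths the next lemma is classical; compare \cite{Dr}.

\begin{lemma}\label{L:var}
Let $w$ have finite $q$--variation, $q<2$, and a development on $[0,T]$. Let $h_1,\dots,h_N$ be smooth paths vanishing at $0$. For small $\eps\in\R^N$, the development $e_\eps$ of $w+\sum_i\eps_ih_i$ exists on $[0,T]$, and $\partial e_\eps/\partial\eps_i$ exists and is continuous in $(t,\eps)$. At $\eps=0$ it equals $H(\xi)+A^*$, where, with $h=h_i$,
\begin{equation}\label{lin}
d\xi=dh+A\,dw,\qquad dA=\cR_e(dw\wedge\xi),\qquad \xi(0)=0,\quad A(0)=0 .
\end{equation}
\end{lemma}

\begin{proof}
Existence follows from (Y2). For smooth $w$, write $\partial_\eps x=e\xi$ and $D_\eps e=eA$. The identities $D_t\partial_\eps x=D_\eps\partial_tx$ and $D_tD_\eps e=R(\partial_tx,\partial_\eps x)e$ give (\ref{lin}), at every small $\eps$, with $w+\sum_i\eps_ih_i$ in place of $w$.

In general, approximate $w$ by smooth paths in $q'$--variation, $q<q'<2$. System (\ref{dev})--(\ref{lin}) is linear in $(\xi,A)$. By (Y2), its solutions converge uniformly for $t\in[0,T]$ and $\eps$ in a small closed ball. Thus the approximating developments converge uniformly together with their $\eps$--derivatives.
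\end{proof}

For $\beta>0$ the left and right Riemann--Liouville integrals are
$$
I^\beta f(t)=\frac1{\Gamma(\beta)}\int_0^t(t-s)^{\beta-1}f(s)\,ds,\qquad
I_-^\beta f(t)=\frac1{\Gamma(\beta)}\int_t^T(s-t)^{\beta-1}f(s)\,ds,
$$
and both are the identity for $\beta=0$. They are adjoint to each other, and $I^\beta I^\gamma=I^{\beta+\gamma}$. The Caputo derivative $D^\beta w$ is the function $y\in L^1$ such that $w-I^\beta y$ is the Taylor polynomial of $w$ at $0$ of degree $\lceil\beta\rceil-1$. We define the \emph{covariant Caputo derivative} by
$$
\frac{D^\beta x}{dt^\beta}=e\,D^\beta w .
$$
It does not depend on $e_0$. For integer $\beta$ it is the velocity, the covariant acceleration, and so on. For smooth $x$ and $k-1<\beta<k$,
$$
\frac{D^\beta x}{dt^\beta}(t)=\frac1{\Gamma(k-\beta)}\int_0^t(t-s)^{k-\beta-1}\,\Pi_{s,t}\frac{D^kx}{ds^k}(s)\,ds .
$$

Finally, we recall the embedding of \cite{FV1} in the form needed below. Put
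$$
[w]_{\beta,p;[s,t]}^p=\int_s^t\!\!\int_s^t\frac{|w(a)-w(b)|^p}{|a-b|^{1+\beta p}}\,da\,db,\qquad
\varrho(s,t)=(t-s)^{1-\frac1{\beta p}}\,[w]_{\beta,p;[s,t]}^{1/\beta}.
$$

\begin{lemma}\label{L:emb}
Let $0<1/p<\beta<\alpha\le1$ and $w=I^\alpha u$ with $u\in L^p$. Then $\varrho$ is superadditive,
$$
|w(t)-w(s)|\le C\varrho(s,t)^\beta\qquad\text{and}\qquad\varrho(0,T)^\beta\le C\|u\|_p .
$$
In particular, the $1/\beta$--variation of $w$ is at most $C\|u\|_p$.
\end{lemma}

\begin{proof}
Superadditivity follows from H\"older's inequality. The first estimate is the Sobolev embedding $W^{\beta,p}\subset C^{\beta-1/p}$ scaled to $[s,t]$. The kernel $k(t)=t_+^{\alpha-1}$ satisfies $\|k(\cdot+s)-k\|_{L^1(\R)}=Cs^\alpha$. Hence $\|w(\cdot+s)-w\|_p\le Cs^\alpha\|u\|_p$. Integrating the $p$th power against $s^{-1-\beta p}ds$ on $(0,T)$ gives the second estimate.
\end{proof}

\section{The Real--Order Herglotz Variational Problem on $M$}\label{S:var}

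From now on, we fix
\begin{equation}\label{exp}
\alpha>0,\qquad m=\lceil\alpha\rceil,\qquad \frac1{\alpha-m+1}<p<\infty .
\end{equation}
A curve $x$ starting at $x_0$ is \emph{of class $\mathcal W^{\alpha,p}$} if it has finite $q$--variation for some $q<2$ and its anti-development is
$$
w=w_0+I^\alpha u,\qquad u\in L^p([0,T],\R^n),
$$
where $w_0$ is a polynomial of degree less than $m$. By (\ref{exp}), $w\in C^{m-1}$ and $w_0$ is its Taylor polynomial at $0$. For $0<\beta\le\alpha$ we have $D^\beta w=D^\beta w_0+I^{\alpha-\beta}u$, the first term being continuous, and $D^\alpha w=u$. By Lemma \ref{L:emb}, every path $w$ of this form has finite $q$--variation for some $q<2$ when $\alpha>1/2$.

Fix also orders $\alpha_1,\dots,\alpha_r\in(0,\alpha]$ and delays $\tau_0,\dots,\tau_r\in[0,T)$, with $\alpha_r=\alpha$ and $\tau_r=0$. Set
$$
y_j(t)=(D^{\alpha_j}w)(t-\tau_j),\qquad Y_j(t)=e(t)y_j(t),\qquad j=1,\dots,r .
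$$
Thus $Y_j(t)$ is the covariant derivative of order $\alpha_j$ at time $t-\tau_j$, transported to $x(t)$. The history is prescribed: $y_j$ is a given bounded measurable function on $[0,\tau_j)$, and $x$ is a given continuous curve on $[-\tau_0,0]$.

\begin{quote}
\textbf{Problem ($\cP_V$):} Minimize $z(T)$ over the curves $x$ of class $\mathcal W^{\alpha,p}$ and the absolutely continuous functions $z$ such that
\begin{equation}\label{zeq}
\dot z(t)=L\bigl(t,x(t),x(t-\tau_0),Y_1(t),\dots,Y_r(t),z(t)\bigr)\ \text{ a.e.},\qquad z(0)=z_0,
\end{equation}
and, for given points $x_0,x_T$ and tangent vectors $v_0^k,v_T^k$, $1\le k<m$,
\begin{equation}\label{bc}
x(0)=x_0,\quad x(T)=x_T,\quad \frac{D^kx}{dt^k}(0)=v_0^k,\quad \frac{D^kx}{dt^k}(T)=v_T^k .
\end{equation}
\end{quote}

Such pairs $(x,z)$ are called admissible. An admissible pair is a \emph{local solution} if it minimizes $z(T)$ among the admissible pairs with anti-development $w+h$, where $h$ is smooth and sufficiently small in $C^m$.

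The Lagrangian $L(t,x,\tilde x,Y,z)$ is defined for $t\in[0,T]$, $x,\tilde x\in M$, $Y\in(T_xM)^r$ and $z\in\R$. It is always assumed continuous, with continuous first derivatives in all variables other than $t$. On the frame bundle it becomes
$$
\ell(t,e,\tilde x,y,z)=L(t,\pi(e),\tilde x,ey_1,\dots,ey_r,z).
$$
We consider the following condition on an admissible pair.
\begin{itemize}
\item[(I)] There are $\delta>0$ and $G\in L^1$ such that, for almost every $t$, the differential of $\ell(t,\cdot)$ has norm at most $G(t)$ on the ball of radius $\delta$ centered at $(e(t),x(t-\tau_0),y(t),z(t))$.
\end{itemize}
By compactness, (I) holds whenever $u$ is bounded.

Let $\nabla_xL$ be the gradient of $L$ in $x$, computed while the $Y_j$ are moved by parallel transport. Let $\nabla_{\tilde x}L$ and $\partial_jL$ be the gradients in $\tilde x$ and $Y_j$. Along an admissible pair satisfying (I), put $\lambda(t)=\exp\int_t^T\frac{\partial L}{\partial z}\,ds$ and define the vector fields
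\begin{gather*}
F_0(t)=(\lambda\nabla_xL)(t)+(\lambda\nabla_{\tilde x}L)(t+\tau_0),\qquad F_j=\lambda\,\partial_jL\quad(1\le j\le r),\\
Q=\sum_{j=1}^rI_-^{m-\alpha_j}\bigl[F_j(\cdot+\tau_j)\bigr].
\end{gather*}
Functions are extended by zero beyond $T$. The formula for $Q$ is read in the parallel frame, so every vector contributing to $Q(t)$ is first transported to $x(t)$.

\begin{theorem}\label{T:EL}
Let $(x,z)$ be a local solution of problem {\rm($\cP_V$)} satisfying {\rm(I)}. Then $Q$ agrees almost everywhere with a continuous field having $m-1$ continuous covariant derivatives. The momentum $P=(-D/dt)^{m-1}Q$ has finite $q$--variation for some $q<2$ and satisfies the generalized Euler--Lagrange equation
\begin{equation}\label{EL}
DP=\cR(S)\,dx+F_0\,dt,
\end{equation}
where $S$ is the field of skew endomorphisms along $x$ determined by
\begin{equation}\label{spin}
DS=dx\wedge P+\sum_{j=1}^rF_j\wedge Y_j\,dt,\qquad
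S(T)=\sum_{k=1}^{m-1}\Bigl(\Bigl(-\frac D{dt}\Bigr)^{m-1-k}Q\Bigr)(T)\wedge v_T^k .
\end{equation}
These are identities between Young integrals in the parallel frame. If $x$ is absolutely continuous, in particular if $\alpha\ge1$, then so are $P$ and $S$, and the equations hold almost everywhere with $dx=\dot x\,dt$.
\end{theorem}

\begin{proof}
We vary the anti-development. Let $\mathcal H$ be the space of smooth paths $h$ with $h^{(k)}(0)=0$ for $0\le k<m$. For $h\in\mathcal H$ and $0<\beta\le m$, the function $D^\beta h=I^{m-\beta}h^{(m)}$ is bounded. Given $h_1,\dots,h_N\in\mathcal H$ and small $\eps$, the path $w+\sum_i\eps_ih_i$ therefore develops into a curve $x_\eps$ of class $\mathcal W^{\alpha,p}$ with the prescribed initial data. Its arguments $(e_\eps,x_\eps(\cdot-\tau_0),y_\eps)$ are uniformly close to those of $x$.

\emph{First variation.} By (I), Lemma \ref{L:var} and dominated convergence, the map
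$$
(\eps,\zeta)\longmapsto\zeta-z_0-\int_0^{\,\cdot}\ell\bigl(s,e_\eps(s),x_\eps(s-\tau_0),y_\eps(s),\zeta(s)\bigr)\,ds
$$
is $C^1$ from a neighborhood of $(0,z)$ in $\R^N\times C[0,T]$ into $C[0,T]$. Its derivative in $\zeta$ is an invertible Volterra operator. By the implicit function theorem, (\ref{zeq}) has a solution $z_\eps$ along $x_\eps$ that is $C^1$ in $\eps$.

Put $\Theta=\sum_jF_j\wedge Y_j$. By (\ref{wedge}), $\lambda A^*\ell=\sum_j\langle F_j,Ay_j\rangle=\langle\Theta,A\rangle$. Hence $F_0,\dots,F_r$ and $\Theta$ are integrable by (I). Solve the linearized equation for $z_\eps$ with the integrating factor $\lambda$, and use the adjointness of $I^\beta$ and $I_-^\beta$. The derivative of $z_\eps(T)$ in a direction $h\in\mathcal H$ is then
\begin{equation}\label{first}
\Lambda(h)=\int_0^T\Bigl(\langle F_0,\xi\rangle+\langle\Theta,A\rangle+\langle Q,h^{(m)}\rangle\Bigr)dt ,
\end{equation}
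with $(\xi,A)$ as in (\ref{lin}). The terminal data in (\ref{bc}) range over a manifold of dimension $mn$. Their derivative, split by the connection and read in the frame $e(T)$, is
$$
B_0(h)=\xi(T),\qquad B_k(h)=h^{(k)}(T)+A(T)w^{(k)}(T),\quad 1\le k<m .
$$

\emph{Multipliers.} The linear map $(\Lambda,B_0,\dots,B_{m-1}):\mathcal H\to\R^{1+mn}$ is not onto. Otherwise we could choose $N=1+mn$ directions on which it is invertible. The inverse function theorem would then give arbitrarily small $\eps$ with unchanged terminal data and $z_\eps(T)<z(T)$. So there are $\nu\in\R$ and $\mu_0,\dots,\mu_{m-1}\in\R^n$, not all zero, with
\begin{equation}\label{mult}
\nu\Lambda(h)=\sum_{k=0}^{m-1}\langle\mu_k,B_k(h)\rangle,\qquad h\in\mathcal H .
\end{equation}

\emph{Adjoint system.} By (Y2) we may define $P$ and $S$, for the moment, as the solution of
\begin{align*}
dP&=\cR_e(S)\,dw+\nu F_0\,dt,& P(T)&=\mu_0,\\
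dS&=dw\wedge P+\nu\Theta\,dt,& S(T)&=\sum_{k=1}^{m-1}\mu_k\wedge w^{(k)}(T).
\end{align*}
From (\ref{wedge}) and the self-adjointness of $\cR_e$,
$$
\langle P,A\,dw\rangle+\langle dw\wedge P,A\rangle=0,\qquad
\langle\cR_e(S)\,dw,\xi\rangle+\langle S,\cR_e(dw\wedge\xi)\rangle=0 .
$$
The product rule and (\ref{lin}) now give
$$
d\bigl(\langle P,\xi\rangle+\langle S,A\rangle\bigr)=\langle P,dh\rangle+\nu\bigl(\langle F_0,\xi\rangle+\langle\Theta,A\rangle\bigr)dt .
$$
Integrate over $[0,T]$, and note that $\langle S(T),A(T)\rangle=\sum_{k\ge1}\langle\mu_k,A(T)w^{(k)}(T)\rangle$. With (\ref{first}) and (\ref{mult}), this eliminates $\xi$ and $A$:
$$
\nu\int_0^T\langle Q,h^{(m)}\rangle\,dt=\int_0^T\langle P,\dot h\rangle\,dt+\sum_{k=1}^{m-1}\langle\mu_k,h^{(k)}(T)\rangle .
$$
Since $h^{(k)}=I^{m-k}h^{(m)}$ and $h^{(m)}$ is an arbitrary smooth function,
\begin{equation}\label{Qeq}
\nu Q(t)=I_-^{m-1}P(t)+\sum_{k=1}^{m-1}\frac{(T-t)^{m-1-k}}{(m-1-k)!}\,\mu_k\qquad\text{a.e.}
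\end{equation}
The right side is of class $C^{m-1}$. For $0\le k<m$, applying $(-d/dt)^{m-1-k}$ to it at $t=T$ gives $\mu_k$. If $\nu=0$, all multipliers would therefore vanish. So we may take $\nu=1$. Then (\ref{Qeq}) shows that $P=(-d/dt)^{m-1}Q$ and that $S(T)$ has the value in (\ref{spin}). The adjoint system becomes (\ref{EL})--(\ref{spin}).
\end{proof}

Without their force terms, (\ref{EL})--(\ref{spin}) have the form of the Mathisson--Papapetrou equations for a spinning particle \cite{Pa}. For integer orders and no delays, $S$ can be eliminated.

\begin{corollary}\label{C:int}
In Theorem \ref{T:EL}, let $r=m$, $\alpha_j=j$ and all delays be zero. Then the fields $P_m=F_m$ and $P_k=F_k-DP_{k+1}/dt$, $1\le k<m$, have absolutely continuous representatives, and
\begin{equation}\label{ELint}
\frac{DP_1}{dt}=F_0+\sum_{k=1}^{m-1}R\Bigl(P_{k+1},\frac{D^kx}{dt^k}\Bigr)\dot x\qquad\text{a.e.}
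\end{equation}
\end{corollary}

\begin{proof}
The fields $P_k=(-d/dt)^{m-k}Q-\sum_{1\le j<k}I_-^{k-j}F_j$ are absolutely continuous and satisfy the stated recursion. Moreover, $P_1=P$ and $P_{k+1}(T)=\mu_k$. The derivative of $\sum_{k=1}^{m-1}P_{k+1}\wedge w^{(k)}$ telescopes to $\dot w\wedge P_1+\sum_{k=1}^mF_k\wedge w^{(k)}$. By (\ref{spin}), the first sum is $S$.
\end{proof}

For smooth curves and autonomous $L$, (\ref{ELint}) is a covariant form of the known equation of \cite[Theorem 1]{dL}.

\begin{remark}
A curve is $C^4$ exactly when its anti-development is. So a minimizer among $C^4$ curves, as in \cite{MAM}, is a local solution, and it satisfies (I). For $m=2$ and $M=S^n$, with $\mathcal D=D/dt-\partial L/\partial z$, equation (\ref{ELint}) reads
$$
\mathcal D\bigl(\mathcal D\,\partial_2L-\partial_1L\bigr)+\nabla_xL+|\dot x|^2\,\partial_2L-\langle\partial_2L,\dot x\rangle\dot x=0 .
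$$
In \cite{MAM}, $L$ is extended to the ambient space and has partial derivatives $L_x,L_{\dot x},L_\omega$, where $\omega=D^2x/dt^2$. With $\top$ denoting tangential parts,
$$
\partial_1L=L_{\dot x}^\top,\qquad\partial_2L=L_\omega^\top,\qquad
\nabla_xL=L_x^\top-\langle L_{\dot x},x\rangle\dot x-\langle L_\omega,x\rangle\omega .
$$
Substitute these, use $\ddot x=\omega-|\dot x|^2x$, and use $(\dot V)^\top=D(V^\top)/dt+\langle V,x\rangle\dot x$ for ambient fields $V$. The result is the equation of \cite[Theorem 3.1]{MAM}.
\end{remark}

\begin{remark}
For fractional orders, $S$ is nonlocal. Let $r=1$ and $0<\alpha<1$. Suppose that $x$ is absolutely continuous and that $(s'-s)^{-\alpha}|\dot x(s)||F_1(s')|$ is integrable over $s<s'$. Then Fubini's theorem turns (\ref{spin}) into
$$
S(t)=\frac1{\Gamma(1-\alpha)}\int_0^t\!\!\int_t^T\frac{\Pi_{s,t}\dot x(s)\wedge\Pi_{s',t}F_1(s')}{(s'-s)^\alpha}\,ds'\,ds .
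$$
Thus curvature couples the velocities before time $t$ to the values of $F_1$ after it.
\end{remark}

\section{The Real--Order Herglotz Problem from an Optimal Control Viewpoint}\label{S:oc}

The initial conditions fix the polynomial $w_0$. Taking $u=D^\alpha w$ as a control, we can restate ($\cP_V$) on the frame bundle.

\begin{quote}
\textbf{Problem ($\cP_C$):} Minimize $z(T)$ over the controls $u\in L^p$ for which $w=w_0+I^\alpha u$ has finite $q$--variation for some $q<2$, subject to
$$
de=H(dw),\qquad \dot z=\ell\bigl(t,e,x(t-\tau_0),y,z\bigr),\qquad e(0)=e_0,\quad z(0)=z_0,
$$
and to the terminal conditions in (\ref{bc}) for $x=\pi\circ e$.
\end{quote}

We use the following hypotheses, in which $K$, $C$ and $c_0$ are positive constants.
\begin{itemize}
\item[(L1)] $|\partial L/\partial z|\le K$.
\item[(L2)] $L$ is jointly convex in the $Y_j$ with $\alpha_j=\alpha$, and $L\ge c_0|Y_r|^p-C(1+|z|)$.
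\item[(L3)] For $(x,\tilde x,z)$ in any compact set, and with $C$ depending on that set,
$$
|\nabla_xL|+|\nabla_{\tilde x}L|+(1+|Y|)\sum_j|\partial_jL|\le C(1+|Y|^p).
$$
\end{itemize}

\begin{theorem}\label{T:ex}
Let $\alpha>1/2$ and let $M$ be complete. If $\alpha<1$, assume also that $M$ is compact or Riemannian homogeneous. Under {\rm(L1)} and {\rm(L2)}, problem {\rm($\cP_V$)} has a solution for all boundary data. If {\rm(L3)} also holds, every solution satisfies {\rm(\ref{EL})--(\ref{spin})}.
\end{theorem}

\begin{proof}
Some smooth curve satisfies (\ref{bc}), and by (L1) it gives an admissible pair. Let $(x_k,z_k)$ be a minimizing sequence, with controls $u_k$. Put $\Psi(z)=\int_0^z(1+|s|)^{-1}ds$. By (L2), $\Psi(z_k(t))+Ct$ is nondecreasing. Since $z_k(0)=z_0$ and $z_k(T)$ is bounded above, the $z_k$ are uniformly bounded. By (L2) again, $(u_k)$ is bounded in $L^p$, and $z_k(t)+C't$ is nondecreasing for a fixed $C'$. Passing to a subsequence and using Helly's theorem, we may assume that $u_k\rightharpoonup u$ in $L^p$ and $z_k\to\zeta$ pointwise on $[0,T]$.

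Let $w=w_0+I^\alpha u$. By (\ref{exp}), $I^{\alpha-m+1}$ is compact from $L^p$ to $C[0,T]$, so $w_k\to w$ in $C^{m-1}$. We also have $w_k\to w$ in $q$--variation for some $q<2$. This is clear if $\alpha>1$. Otherwise it follows from (Y3) and Lemma \ref{L:emb}, with $\max\{1/2,1/p\}<\beta<\alpha$.

The development of $w$ exists on $[0,T]$. If $\alpha\ge1$, the developed curve has length at most $\int_0^T|\dot w|\,dt$, and completeness keeps it in a compact set. If $\alpha<1$, apply (Y2) at the constant path. All paths of sufficiently small $q$--variation can be developed from any frame in a given compact set. Since $M$ is compact or homogeneous, one bound serves for all frames. By (Y3), $w$ is a concatenation of finitely many such paths.

Now (Y2) gives $e_k\to e$ uniformly, so $x=\pi\circ e$ satisfies (\ref{bc}). The arguments $y_j$ with $\alpha_j<\alpha$ converge strongly in $L^p$, because $I^{\alpha-\alpha_j}$ is compact on $L^p$. The others converge weakly in $L^p$.

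We use Ioffe's theorem \cite{Io}: the integral of a continuous integrand that is bounded below and convex in one group of variables is sequentially lower semicontinuous under weak $L^1$ convergence of that group and convergence in measure of the remaining variables. As the $z_k$ are bounded, it yields
$$
\zeta(t)-\zeta(s)\ge\int_s^t\ell\bigl(\sigma,e(\sigma),x(\sigma-\tau_0),y(\sigma),\zeta(\sigma)\bigr)\,d\sigma,\qquad 0\le s\le t\le T .
$$
In particular the integrand is integrable. By (L1), equation (\ref{zeq}) then has a solution $z$ along $x$ on $[0,T]$.

The bounded function $\eta=z-\zeta$ satisfies $\eta(0)=0$ and $\eta(t)\le\eta(s)+K\int_s^t|\eta|$. Suppose that $\eta(T)>0$, and let $s_0=\sup\{s:\eta(s)\le0\}$. Letting $s\to s_0$ within this set gives $\eta(t)\le K\int_{s_0}^t|\eta|$ for $t\ge s_0$. Hence $s_0<T$, and Gronwall's inequality contradicts the positivity of $\eta$ on $(s_0,T]$. So $z(T)\le\zeta(T)$, and $(x,z)$ is a solution.

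Finally, (L1) and (L3) give (I), with $G$ a multiple of $1+|y|^p$. Theorem \ref{T:EL} then applies.
\end{proof}

In the rest of this section $\alpha\le1$, $r=1$ and there are no delays. Thus $L=L(t,x,Y,z)$ with $Y=D^\alpha x/dt^\alpha$, and (\ref{bc}) prescribes only the endpoints.

Below the order $1/2$, small fast loops of $w$ cost almost nothing, but they rotate the frame through curvature. Repeating this on a second scale moves the point as well. Part (i) of the next lemma is classical \cite{KJ,Su}, and we include its short proof.

\begin{lemma}\label{L:osc}
Let $b,c\in C_c^\infty(0,T)$, with $b=1$ on the support of $c$. For $0<\eps\le1$, put
$$
f_\eps(t)=2\sqrt\eps\,c(t)\cos(t/\eps),\qquad g_\eps(t)=\sqrt\eps\,b(t)\sin(t/\eps).
$$
\begin{itemize}
\item[(i)] Let $X,Z$ be smooth vector fields on $OM$, and let $V$ be a smooth time-dependent one. Suppose that $\bar e$ solves $\dot e=V+c\,[X,Z]$ on $[0,T]$. Then the solution of $\dot e=V+\dot f_\eps X+\dot g_\eps Z$ starting at $\bar e(0)$ exists on $[0,T]$ for small $\eps$, and tends uniformly to $\bar e$ as $\eps\to0$.
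\item[(ii)] For $0<\alpha<1$, the functions $D^\alpha f_\eps$ and $D^\alpha g_\eps$ are $O(\eps^{1/2-\alpha})$ uniformly on $[0,T]$. They are $O(\sqrt\eps)$ uniformly on any set at positive distance from the support of $b$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) After embedding $OM$ in a Euclidean space and cutting off outside a neighborhood of the image of $\bar e$, we may assume that the fields have compact support in that space. Omitting $\eps$ and denoting Jacobians by primes,
$$
\frac d{dt}\bigl(e-fX(e)-gZ(e)\bigr)=V-(fX'+gZ')(V+\dot fX+\dot gZ).
$$
The products $f\dot f$, $g\dot g$, $f\dot g$, $g\dot f$ equal $0$, $0$, $c$, $-c$, respectively, up to $O(\eps)$ and fixed smooth multiples of $\sin(2t/\eps)$ and $\cos(2t/\eps)$. Since $\dot e=O(\eps^{-1/2})$, one integration by parts shows that the oscillating terms contribute $O(\sqrt\eps)$. Hence
$$
e(t)=\bar e(0)+\int_0^t\bigl(V+c\,(Z'X-X'Z)\bigr)(s,e(s))\,ds+O(\sqrt\eps).
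$$
Gronwall's inequality gives the convergence. In particular the cut-off is inactive for small $\eps$.

(ii) Extend $f=f_\eps$ by zero. Integration by parts in $D^\alpha f=I^{1-\alpha}\dot f$ gives
$$
D^\alpha f(t)=\frac\alpha{\Gamma(1-\alpha)}\int_0^\infty\frac{f(t)-f(t-s)}{s^{1+\alpha}}\,ds .
$$
The numerator is bounded by $C\sqrt\eps\min\{1,s/\eps\}$, and it vanishes when $s$ is less than the distance from $t$ to the support of $b$. Both bounds follow. The same argument applies to $g_\eps$.
\end{proof}

We shall also need to correct the endpoint. Let $M$ be complete and $T'<T$. Fix a smooth function $\chi_0$ with $\chi_0=0$ on $[0,T']$ and $\chi_0(T)=1$. Suppose that a smooth path $w$ is constant on $[T',T]$ and that its development ends at distance $d$ from $x_T$. Choose $a\in\R^n$ with $|a|=d$ and $\exp_{x(T')}(e(T')a)=x_T$. Then the development of
\begin{equation}\label{corr}
w+\chi_0a
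\end{equation}
follows a geodesic on $[T',T]$ and ends at $x_T$. Both $e$ and $D^\alpha w$ change by at most $Cd$ in the uniform distance, with $C$ independent of $w$.

Let $Z_1,\dots,Z_N$ be the list of all brackets $[H_i,H_j]$ and $[H_k,[H_i,H_j]]$.

\begin{lemma}\label{L:free}
Let $M$ be complete and $0<\alpha<1/2$. Let $w(0)=0$, and let $\dot w$ and $c_1,\dots,c_N$ be smooth with compact support in $(0,T)$. Suppose that $\bar e:[0,T]\to OM$ satisfies
\begin{equation}\label{ext}
\dot e=H(\dot w)+\sum_{l=1}^Nc_l(t)Z_l,\qquad e(0)=e_0,\qquad\pi(e(T))=x_T .
\end{equation}
Then there are smooth paths $w_k$, with developments $e_k$, such that $\pi(e_k(T))=x_T$ and, uniformly on $[0,T]$, $e_k\to\bar e$ and $D^\alpha w_k\to D^\alpha w$.
\end{lemma}

\begin{proof}
Choose $T'<T$ such that all supports lie in $(0,T')$. Consider a term $c_lZ_l$ with $Z_l=[H_i,Z]$. Apply Lemma \ref{L:osc}, with $b$ supported in $(0,T')$, to replace it by $\dot f_\eps H_i+\dot g_\eps Z$. Add $f_\eps$ to the $i$th component of $w$. If $Z=H_j$, add $g_\eps$ to the $j$th component. Otherwise add $\dot g_\eps$ to the coefficient of the shorter bracket $Z$. Since $\alpha<1/2$, we can fix $\eps$ so that the solution and $D^\alpha w$ change as little as we wish.

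Do this first for each bracket of length three and then for each bracket of length two, choosing every new $\eps$ after the previous ones. After $N$ steps no bracket remains. The total errors are arbitrarily small, and the new path is still constant on $[T',T]$. The correction (\ref{corr}) completes the proof.
\end{proof}

Suppose that (L1) holds and that $L(t,x,Y,0)$ is bounded below. Then
$$
L_*(t,z)=\inf_{(x,Y)\in TM}L(t,x,Y,z)
$$
is upper semicontinuous, $K$--Lipschitz in $z$ and bounded for $z=0$. Let $z_*$ be the unique absolutely continuous solution of $\dot z_*=L_*(t,z_*)$, $z_*(0)=z_0$.

\begin{theorem}\label{T:col}
Let $0<\alpha<1/2$, and let $M$ be complete with $n\ge2$. Let $L=L(t,x,Y,z)$ satisfy {\rm(L1)} and be bounded below at $z=0$. Assume one of the following:
\begin{itemize}
\item[(a)] $\cR$ is invertible at every point, as on $S^n$;
\item[(b)] the vectors $R(X_1,X_2)X_3$ span every tangent space, and $L$ depends on $Y$ only through $|Y|$.
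\end{itemize}
Then, for all $x_0$ and $x_T$, the infimum in problem {\rm($\cP_V$)} equals $z_*(T)$, and it is approached by smooth curves. An admissible pair is a solution if and only if
\begin{equation}\label{point}
L\Bigl(t,x(t),\frac{D^\alpha x}{dt^\alpha}(t),z(t)\Bigr)=L_*(t,z(t))\qquad\text{a.e.}
\end{equation}
\end{theorem}

\begin{proof}
For $Y\in T_xM$, put $E(t,Y)=L(t,x,Y,z_*(t))-L_*(t,z_*(t))\ge0$. For an admissible pair, (L1) gives $\frac d{dt}(z-z_*)=\phi(t)(z-z_*)+E(t,Y(t))$ with $|\phi|\le K$. Hence
\begin{equation}\label{two}
\exp(-KT)\int_0^TE(t,Y(t))\,dt\le z(T)-z_*(T)\le\exp(KT)\int_0^TE(t,Y(t))\,dt .
\end{equation}
Given $\delta>0$, we construct a smooth curve from $x_0$ to $x_T$ for which this integral is less than $\delta$.

Let $(Y^i)$ be a dense sequence in $TM$. The bounded functions $\min_{i\le k}E(t,Y^i)$ decrease to $0$, and each $t\mapsto L(t,Y^i,z_*(t))$ is continuous. So there is a step function $\hat Y:[0,T]\to TM$ with $\int_0^TE(t,\hat Y)\,dt<\delta$.

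Write each of its finitely many values as $ea$, with $e$ in the component of $OM$ containing $e_0$. Join consecutive values by fixed paths traversed in a very short time. We obtain a smooth curve $\hat e$ in $OM$ and $\hat u\in C_c^\infty((0,T),\R^n)$ with $\int_0^TE(t,\hat e\hat u)\,dt<\delta$. In the same way we arrange that $\hat e=e_0$ near $0$, and that $\hat e$ is constant and lies over $x_T$ near $T$.

The path $I^\alpha\hat u$ is smooth and vanishes near $0$. Cut off its derivative on an interval $[T-\sigma,T]$. This gives a path $w$ with $\dot w\in C_c^\infty((0,T),\R^n)$ and $\|D^\alpha w-\hat u\|_\infty=O(\sigma^{1-\alpha})$. For small $\sigma$,
\begin{equation}\label{small}
\int_0^TE(t,\hat e\,D^\alpha w)\,dt<\delta .
\end{equation}

In case (a), (\ref{br}) shows that each $A^*$ is a combination of the $[H_i,H_j]$ with smooth coefficients. Therefore $H(Aa)=[A^*,H(a)]$ is such a combination of the $Z_l$. As $n\ge2$, the vectors $Aa$ span $\R^n$, so the $Z_l$ span every tangent space of $OM$. Let $(c_l(t))$ be the solution of least norm of $\sum_lc_lZ_l=\dot{\hat e}-H(\dot w)$ at $\hat e(t)$. It is smooth and vanishes near $0$ and $T$. Thus $\bar e=\hat e$ satisfies (\ref{ext}).

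In case (b), (\ref{br}) shows that the horizontal part of $[H(a_3),[H(a_1),H(a_2)]]$ at $e$ is $H(R_e(a_1,a_2)a_3)$. So the vectors $\pi_*Z_l$ span the tangent space of $M$ at every frame. Let $\gamma=\pi\circ\hat e$. For $e$ over $\gamma(t)$, let $(c_l(t,e))$ be the solution of least norm of $\sum_lc_l\,\pi_*Z_l=\dot\gamma(t)-e\dot w(t)$. It is smooth and vanishes for $t$ near $0$ and $T$. The field $\partial_t+H(\dot w)+\sum_lc_lZ_l$ is tangent to the compact bundle $\gamma^*OM$. Its integral curve from $e_0$ therefore gives a solution $\bar e$ of (\ref{ext}) over $\gamma$, with coefficients $c_l(t,\bar e(t))$. Since $L$ depends on $Y$ only through $|Y|$, (\ref{small}) holds with $\bar e$ in place of $\hat e$.

In both cases, Lemma \ref{L:free} gives smooth curves from $x_0$ to $x_T$ whose covariant Caputo derivatives tend uniformly to $\bar e\,D^\alpha w$. By (\ref{small}) and (\ref{two}), the infimum is $z_*(T)$. If a pair attains it, then $E(t,Y(t))=0$ almost everywhere, so $z=z_*$ and (\ref{point}) holds. Conversely, (\ref{point}) implies $z=z_*$.
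\end{proof}

The curvature condition in (b) holds when the Ricci tensor is nondegenerate, since a vector orthogonal to all $R(X_1,X_2)X_3$ lies in its kernel. It therefore covers the symmetric spaces of compact or noncompact type, including compact semisimple Lie groups with bi-invariant metrics.

The ranges of $\alpha$ in Theorems \ref{T:ex} and \ref{T:col} cannot be enlarged.

\begin{theorem}\label{T:sharp}
Let $1/\alpha<p<\infty$.
\begin{itemize}
\item[(i)] If $0<\alpha\le1/2$ and $M$ is complete and not flat, there are endpoints and a Lagrangian $L(t,x,Y)$ satisfying {\rm(L1)--(L3)} for which problem {\rm($\cP_V$)} has no solution.
\item[(ii)] If $1/2\le\alpha\le1$, $M$ is arbitrary and $x_0\ne x_T$, then for $L=|Y|^p$ the infimum in problem {\rm($\cP_V$)} is strictly larger than $z_*(T)=z_0$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Choose a point $x_T$ and a frame $e'$ at $x_T$ where $[H_1,H_2]\ne0$. Following this vertical field for a short time $s$ leads to a frame $e''\ne e'$ at $x_T$. Choose $a\in\R^n$ with $e'a\ne e''a$. Let $x_0=\exp_{x_T}(-e'a)$, and let $e_0$ be the transport of $e'$ along this geodesic.

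Take a smooth nondecreasing function $\chi$ that is $0$ near $0$ and $1$ on $[T/4,T]$. The path $\chi a$ develops into a smooth curve $\gamma$, which rests at $x_T$ with frame $e'$ on $[T/4,T]$. Its Caputo derivative is $\psi a$, where $\psi=I^{1-\alpha}\dot\chi$ is continuous, and positive on $[T/4,T]$.

Choose $b,c$ as in Lemma \ref{L:osc}, supported in $(T/4,T/2)$, with $\int c\,dt=s$. The solution of $\dot e=H(\dot\chi a)+c\,[H_1,H_2]$ from $e_0$ lies over $\gamma$ and equals $e''$ on $[T/2,T]$. Develop $\chi a+(f_\eps,g_\eps,0,\dots,0)$ and apply (\ref{corr}) with $T'=T/2$. By Lemma \ref{L:osc}, we obtain smooth curves $x_\eps$ from $x_0$ to $x_T$ that tend uniformly to $\gamma$. Since $\alpha\le1/2$, their derivatives $Y_\eps=D^\alpha x_\eps/dt^\alpha$ are uniformly bounded. Moreover, $Y_\eps\to\psi e''a$ uniformly on $[2T/3,T]$.

Let $W$ be a smooth compactly supported vector field with $W(x_T)=e''a$, and let $\iota$ embed $M$ smoothly in a Euclidean space. Choose a continuous function $\theta\ge0$ that vanishes on $[3T/4,T]$ and bounds $|Y_\eps-\psi W(x_\eps)|^2$ on $[0,2T/3]$ for all small $\eps$. Set
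$$
L(t,x,Y)=|\iota(x)-\iota(\gamma(t))|^2+\Bigl(|Y-\psi(t)W(x)|^2-\theta(t)\Bigr)_+^{p/2}.
$$
As $p>2$, this function has the required regularity and satisfies (L1)--(L3). It is nonnegative, and its integral along $x_\eps$ tends to $0$. A solution would thus have $L=0$ almost everywhere. The first term forces $x=\gamma$. But on $[3T/4,T]$ the second term along $\gamma$ is $\psi^p|e'a-e''a|^p>0$. So there is no solution.

(ii) If $\alpha>1/2$, then $I^{\alpha-1/2}$ maps $L^p$ boundedly into some $L^{\tilde p}$ with $2<\tilde p<\infty$, because $\alpha p>1$. So it suffices to treat $\alpha=1/2$ and $p>2$. Let $w=I^{1/2}u$ be the anti-development of an admissible curve. Fix $\beta$ with $\max\{1/3,1/p\}<\beta<1/2$, and let $\varrho$ be as in Lemma \ref{L:emb}. We estimate the Young integral
$$
\mathbb W(s,t)=\int_s^t\bigl(w(\sigma)-w(s)\bigr)\otimes dw(\sigma).
$$

Extend $u$ by zero and $w$ by convolution to $\R$. The Fourier transform of $w(\cdot+\sigma)-w$ has modulus $|\exp(i\sigma\omega)-1|\,|\omega|^{-1/2}|\hat u(\omega)|$. Plancherel's theorem gives
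\begin{equation}\label{half}
[w]_{1/2,2;[0,T]}\le C\|u\|_2\le C\|u\|_p .
\end{equation}
Let $\bar w$ be $w$ minus its affine interpolant on $[s,t]$, extended by zero outside $[s,t]$. By Lemma \ref{L:emb}, for $\sigma\in[s,t]$,
$$
|\bar w(\sigma)|\le C\Bigl(\frac{\min\{\sigma-s,\,t-\sigma\}}{t-s}\Bigr)^{\beta-1/p}\varrho(s,t)^\beta .
$$
Consequently,
$$
[\bar w]^2_{1/2,2;\R}=[\bar w]^2_{1/2,2;[s,t]}+2\int_s^t\Bigl(\frac1{\sigma-s}+\frac1{t-\sigma}\Bigr)|\bar w(\sigma)|^2d\sigma
\le C\Bigl([w]^2_{1/2,2;[s,t]}+\varrho(s,t)^{2\beta}\Bigr).
$$
Plancherel's theorem, applied to mollifications of $\bar w$ and combined with (Y1) and (Y3), gives $|\int\bar w\otimes d\bar w|\le C[\bar w]^2_{1/2,2;\R}$. The remaining three terms of $\mathbb W(s,t)$ involve the affine interpolant. After an integration by parts in one of them, each is bounded by $C\varrho(s,t)^{2\beta}$. Hence
$$
|\mathbb W(s,t)|\le C\Bigl([w]^2_{1/2,2;[s,t]}+\varrho(s,t)^{2\beta}\Bigr).
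$$
Both $[w]^2_{1/2,2;[s,t]}$ and $\varrho$ are superadditive, and $1/(2\beta)>1$. By (\ref{half}) and Lemma \ref{L:emb}, every partition of $[0,T]$ satisfies
\begin{equation}\label{rough}
\sum_i\Bigl(|w(t_{i+1})-w(t_i)|^{1/\beta}+|\mathbb W(t_i,t_{i+1})|^{1/(2\beta)}\Bigr)\le C\|u\|_p^{1/\beta}.
\end{equation}

We now use the following case of Lyons' continuity theorem \cite{Ly,FV2}, valid because $2<1/\beta<3$. If the supremum over partitions of the left side of (\ref{rough}) tends to $0$ along a sequence of paths, then the solutions they drive, for smooth compactly supported vector fields, tend uniformly to their common initial point. Apply it to (\ref{dev}), cut off outside a neighborhood of $e_0$. If admissible controls had $\|u_k\|_p\to0$, the cut-off would eventually be inactive and $x_k(T)\to x_0$. This contradicts $x_k(T)=x_T\ne x_0$.
\end{proof}

\begin{remark}
The threshold comes from curvature. On a complete flat manifold, the development $x=\exp_{x_0}(e_0w)$ and its parallel frame are defined for every continuous $w$, and are continuous under uniform convergence. If the restriction on the variation is dropped there, the existence proof of Theorem \ref{T:ex} works for all $\alpha$ and $p$ satisfying (\ref{exp}). In contrast, admitting more continuous curves cannot repair the example in Theorem \ref{T:sharp}(i), where the only candidate is the smooth curve $\gamma$.
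\end{remark}

\section{Illustrative Examples}\label{S:exa}

We revisit the two examples of \cite{MAM} with derivatives of real order.

\subsection{Fractional Polynomials on $S^n$}

Let $m-1/2<\alpha\le m$, $p=2$, $\kappa\in\R$ and
$$
L=\frac12\Bigl|\frac{D^\alpha x}{dt^\alpha}\Bigr|^2-\kappa z .
$$
Hypotheses (L1)--(L3) hold, so minimizers exist for all boundary data. Here $\lambda=\exp(\kappa(t-T))$, $F_0=0$ and $F_1=\lambda Y_1$. Every minimizer therefore satisfies $DP=S\,dx$ and $DS=dx\wedge P$. Regard $S$ as a skew map of $\R^{n+1}$ with $Sx=0$. In ambient form the equations are
$$
dP=S\,dx-\langle P,dx\rangle x,\qquad dS=dx\wedge P+x\wedge(S\,dx).
$$
By the product rule, $J=S+P\wedge x\in\mathfrak{so}(n+1)$ is constant, and $P=Jx$. For $\alpha<m$ this says that
$$
\Bigl(-\frac D{dt}\Bigr)^{m-1}\frac1{\Gamma(m-\alpha)}\int_t^T(s-t)^{m-\alpha-1}\lambda(s)\,\Pi_{s,t}\frac{D^\alpha x}{ds^\alpha}(s)\,ds=Jx(t).
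$$
For $\alpha=2$ and $\kappa=0$ we have $P=-D^3x/dt^3$ and $S=(D^2x/dt^2)\wedge\dot x$. Then (\ref{EL}) is the equation of Riemannian cubics of Noakes, Heinzinger and Paden \cite{NHP}.

\subsection{Spherical Pendulum with Memory}

Let $M=S^2$, $0<\alpha\le1$ and $p>1/\alpha$. Let $\mathbf n$ be the downward unit vector, let $g,\kappa>0$, and put
$$
L=\frac1p\Bigl|\frac{D^\alpha x}{dt^\alpha}\Bigr|^p+g\langle x,\mathbf n\rangle-\kappa z .
$$
If $\alpha>1/2$, any two points are joined by a minimizer. With $\lambda$ as above, its momentum $P=I_-^{1-\alpha}(\lambda|Y|^{p-2}Y)$ satisfies
$$
DP=S\,dx+g\lambda\bigl(\mathbf n-\langle\mathbf n,x\rangle x\bigr)dt,\qquad DS=dx\wedge P,\qquad S(T)=0 .
$$
For $\alpha=1$ and $p=2$ we get $P=\lambda\dot x$ and $S=0$. The equation is then that of the damped pendulum,
$$
\ddot x+|\dot x|^2x+\kappa\dot x=g\bigl(\mathbf n-\langle\mathbf n,x\rangle x\bigr).
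$$
If $\alpha<1/2$, Theorem \ref{T:col} applies with $L_*=-g-\kappa z$. For all endpoints,
$$
\inf z(T)=z_0\exp(-\kappa T)-\frac g\kappa\bigl(1-\exp(-\kappa T)\bigr),
$$
and the infimum is attained exactly when $x_0=x_T=-\mathbf n$.

\section{Conclusions}

For minimizers of class $\mathcal W^{\alpha,p}$ satisfying (I), the Euler--Lagrange theorem of \cite{MAM} extends to all real orders, to constant delays and to all Riemannian manifolds. Curvature enters the equation through the single term $\cR(S)\,dx$. For integer orders without delays, $S$ is a local expression in the curve and its momenta.

Curvature also decides for which orders minimizers can be expected. On a nonflat manifold that is compact or homogeneous, hypotheses (L1)--(L3) guarantee a solution for all data if and only if $\alpha>1/2$. For smaller orders, under the assumptions of Theorem \ref{T:col}, the problem reduces to a scalar differential equation that does not involve the endpoints.

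We have not studied the further regularity of minimizers for noninteger $\alpha$. It would also be of interest to identify the relaxed problem at $\alpha=1/2$, where existence can fail although the infimum can still depend on the endpoints.

\end{document}
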